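# How Much Is a Shared Bayes Classifier Worth? A Square-Root Law for Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-distribution learning, a learner samples from $k$ sources and must come within $\epsilon$, on each of them, of the best worst-case error in a class of VC dimension $d$. The known additive fast rates under bounded label noise assume that all sources have the same Bayes classifier. We determine how far this assumption can be relaxed. If each source is labeled without noise by its own member of the class, the sample complexity is
$$\tilde\Theta\Big(\min\Big\{\frac{d\sqrt k+k\sqrt d}{\epsilon},\ \frac{d+k}{\epsilon^2}\Big\}\Big),$$
and the lower bound holds for halfspaces. The first term is the geometric mean of the rate with a shared classifier and the rate of learning every source separately.

More generally, we prove matching bounds, up to logarithms, for every number of distinct Bayes classifiers and every noise level below $1/2$. Our construction hides a weak signal behind deterministic labels that look like coin flips. Finally, we show that the overhead falls from $\sqrt k$ to $k^{1/3}$ when only the average error matters.

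## 1 Introduction

Sources of data often disagree about labels. Two hospitals may use different diagnostic criteria, and two teams of annotators may draw the same line in different places. Each source can then be clean even though no single classifier fits them all.

*Multi-distribution learning (MDL)* measures the cost of serving $k$ sources at once. For a class of VC dimension $d$, this cost is $\tilde\Theta((d+k)/\epsilon)$ in the realizable case [BHPQ17] and $\tilde\Theta((d+k)/\epsilon^2)$ in the agnostic case [HJZ22, AHZ23, Pen24, ZZC+24]. Hanashiro, Shetty and Jaillet [HSJ26] studied the intermediate case of bounded label noise [MN06]. At constant noise, they obtained the rate
$$\tilde\Theta\Big(\frac d\epsilon+k\min\Big\{\frac1{\epsilon^2},\frac d\epsilon\Big\}\Big).$$
Thus testing each source is expensive, but the learning term $d/\epsilon$ is paid only once. Their analysis assumes one Bayes classifier for all sources, which ensures that mixtures of the sources also have bounded noise.

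Can this assumption be dropped? Disagreement between sources makes the best single classifier easier to match, so the additive rate might survive. Alternatively, a fast rate might require learning each source separately. We show that the truth is polynomially far from both guesses.

**Notation.** We write $\mathrm{err}_i(f)=P_i(f(X)\ne Y)$, and $\widehat{\mathrm{err}}_i$ for its empirical version. The symbols $\lesssim,\gtrsim$ hide universal constants, and tildes hide powers of $\log(dk/(\epsilon\delta))$. We adopt the usual measurability conventions.

### 1.1 Problem Setup

Let $\mathcal F$ have VC dimension at most $d$. Each source $P_i$ has its own Bayes classifier $f_i^*\in\mathcal F$, with
$$P_i(f_i^*(X)\neq Y\mid X=x)\le\eta<\tfrac12\qquad\text{for all }x.$$
At most $m\le k$ of these classifiers are distinct. The learner knows $m$ and $\eta$, samples adaptively, and outputs $\hat f_1,\dots,\hat f_k$, not necessarily in $\mathcal F$. It must succeed with probability $1-\delta$. Its sample complexity is the largest total number of examples it draws.

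Put $h=1-2\eta$, $\eta_i^*=\mathrm{err}_i(f_i^*)$ and $e_i(f)=\mathrm{err}_i(f)-\eta_i^*$. Throughout, $\epsilon\le h/20$ and $\delta\le1/4$. In the lower bounds, $d$ exceeds a universal constant.

**Minimax.** Our main objective is the standard personalized one:
$$\max_i\mathrm{err}_i(\hat f_i)\le \mathsf{OPT}+\epsilon,\qquad \mathsf{OPT}=\inf_{f\in\mathcal F}\max_i\mathrm{err}_i(f).\tag{MDL-MM}$$
For $m=1$, this is the problem of the same name in [HSJ26].

**Average.** For comparison, we also study
$$\frac1k\sum_i\mathrm{err}_i(\hat f_i)\le\inf_{f\in\mathcal F}\frac1k\sum_i\mathrm{err}_i(f)+\epsilon.\tag{MDL-Avg}$$

### 1.2 Overview and Contributions

Our main result (Theorems 3.2 and 5.4) is that the worst-case sample complexity of (MDL-MM) is $\tilde\Theta(\Psi)$, where
$$\boxed{\ \Psi=\min\Big\{\frac{\sqrt{(md+k)(d+k)}}{\epsilon(1-2\eta)}+\frac{k\eta}{\epsilon^2},\ \ \frac{kd}{\epsilon(1-2\eta)},\ \ \frac{d+k}{\epsilon^2}\Big\}.\ }$$
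Setting $m=1$ recovers the rate of [HSJ26]. For larger $m$, their learning term is multiplied by $\sqrt m$, until the agnostic rate takes over. As an example, take $\eta=0$ and $d=k=m=1/\epsilon=n$. Earlier bounds leave the range from $n^2$ to $n^3$, and the answer is $\tilde\Theta(n^{5/2})$.

**Upper Bounds (Section 3).** Suppose that $\eta=0$ and $\mathsf{OPT}=\rho\geq\epsilon$. Learning all $m$ labeling functions to error $\rho$ costs about $(md+k)/\rho$. Competing directly with the best single classifier costs about $(d+k)\rho/\epsilon^2$. The worst value of $\rho$ gives the square root. We attain this rate under noise, without knowing $\mathsf{OPT}$ or the Bayes errors.

**Masked Sources (Section 4).** For a matching lower bound, partial knowledge of a source's labeling function must be useless. We build labels that are determined by a secret key but behave like independent noise until the learner has seen $\Omega(d)$ informative examples. One construction has known marginals and covers every noise level. A second uses halfspaces.

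**MDL Lower Bounds (Section 5).** Spreading a weak signal across the sources gives the term $d\sqrt m/\epsilon$. Hiding it in one source gives $\sqrt{mdk}/\epsilon$. We also quantify approximate sharing. If $\eta=0$, $m=k$, and some classifier has error at most $\Delta$ on every source, the complexity is
$$\tilde\Theta\Big(\frac{d+k}{\epsilon}\min\Big\{1+\frac\Delta\epsilon,\ \sqrt{\min\{d,k\}}\Big\}\Big).\tag{Corollary 5.5}$$
So for large $d$ and $k$, the additive fast rate tolerates disagreement of order $\epsilon$ and, up to logarithms, no more.

**Separation Between Minimax and Average (Section 6).** For $\eta=0$ and $m=k$, the complexity of (MDL-Avg) is
$$\tilde\Theta\Big(\frac d\epsilon\min\Big\{k^{1/3},\frac1\epsilon\Big\}\Big).\tag{Theorem 6.1}$$
In realizable and agnostic MDL, the two objectives have the same rate when $k\le d$. Here they differ polynomially.

## 2 Related Work

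**Multi-Distribution Learning.** We retire a constant fraction of the sources in each round, as in [BHPQ17, AHZ23, HSJ26]. Hiding an alternative in one unknown source follows the testing lower bound of [HSJ26]. Zhang and Zhou [ZZ25] proved the agnostic bound $\tilde O((d+k)(\mathsf{OPT}+\epsilon)/\epsilon^2)$, which is one side of the trade-off described above.

**Different Labeling Functions.** The other side is due to Deng and Qiao [DQ24], who build on [CM12]. For noiseless sources with $m$ labeling functions, they reach error $\epsilon$ with $\tilde O((md+k)/\epsilon)$ examples. Their lower bound concerns error $\epsilon$, so it does not apply to the weaker target $\mathsf{OPT}+\epsilon$.

**PAC Learning.** Related single-distribution problems include agnostic learning with deterministic labels [BU14, BHMS26] and comparative learning [HP23], where the labels come from one class and the benchmark from another. The bounds of [HP23] lie between $1/\epsilon$ and $1/\epsilon^2$. Section 6 shows that pooling our sources into one distribution does not capture (MDL-MM).

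**Techniques.** Our first mask combines pairwise independent hashing [CW79] with soft covering [HV93]. That a small predictive advantage can require $\Omega(d)$ examples goes back to [GKS95]. The halfspace mask is a real-valued one-time pad, and related hidden-subspace ideas occur in testing lower bounds [ES20, CP22]. Lemma 3.1 uses offset symmetrization [LRS15, ZH18].

## 3 MDL Upper Bounds

The learner keeps a set $U$ of active sources, initially $[k]$. Given a budget $n\geq k$, it repeats the following round until $U$ is empty.

> **Algorithm 1 (one round).**
> 1. Draw samples $S_i,S_i'$, each of size $r=\lceil n/|U|\rceil$, from every $i\in U$.
> 2. On the $S_i$, find $\tilde f\in\mathcal F$ minimizing $\max_{i\in U}\widehat{\mathrm{err}}_i(\tilde f)$.
> 3. On the $S_i$, find $(g_i)_{i\in U}$ minimizing $\sum_i\widehat{\mathrm{err}}_i(g_i)$ among tuples with at most $m$ distinct members of $\mathcal F$.
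> 4. For each $i$, keep whichever of $\tilde f$ and $g_i$ has the smaller error on $S_i'$. Retire the $\lceil|U|/4\rceil$ sources where this error is smallest, and output their classifiers.

### 3.1 Statistical Learning

One source may supply far fewer than $d$ examples, so either fit may overfit on it. The next lemma limits the total amount of overfitting.

**Lemma 3.1.** *Fix $\ell\ge1$ and $\kappa\in(0,1]$, and let*
$$\Lambda_\ell=k\log(\ell+1)+\ell d\log(2r|U|+1)+\log(1/\delta').$$
*With probability $1-\delta'$, every $B\subseteq U$ and every tuple $(g_i)_{i\in B}$ with at most $\ell$ distinct members of $\mathcal F$ satisfy*
$$\sum_{i\in B}\big[e_i(g_i)-\kappa P_i(g_i\ne f_i^*)-\hat e_i(g_i)\big]\le\frac{3\Lambda_\ell}{\kappa r},$$
*where $\hat e_i(f)=\widehat{\mathrm{err}}_i(f)-\widehat{\mathrm{err}}_i(f_i^*)$ is computed on $S_i$.*

### 3.2 (MDL-MM) Upper Bound

A source whose Bayes error is well below $\mathsf{OPT}$ needs only the rough fit of Step 3. On every other source, the benchmark is close to the Bayes classifier, which reduces the variance in Step 2.

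**Theorem 3.2 (upper bound).** *(MDL-MM) can be solved with $\tilde O(\Psi)$ examples.*

*More generally, replace the bound on the number of Bayes classifiers by the following assumption, for a known $\Delta\in[0,1]$: there are $g_1^\circ,\dots,g_k^\circ\in\mathcal F$, at most $m$ of them distinct, with $e_i(g_i^\circ)\le\Delta$. Then Algorithm 1 solves (MDL-MM) with sample complexity*
$$\tilde O\Big(\frac{\sqrt{(md+k)(d+k)}}{\epsilon h}+\frac{(d+k)\Delta}{\epsilon^2h}+\frac{k\eta}{\epsilon^2}\Big).$$

## 4 Masked Sources

Let $D=\lfloor d/10\rfloor$, and call the positive integers *cells*. An instance has parameters $p,\pi_0,\pi_1\in[0,1]$ and a secret set $R$ of at most $D$ cells. Put $\pi(z)=\pi_1$ for $z\in R$, and $\pi(z)=\pi_0$ otherwise. The instance is *$\gamma$-balanced* if $\pi_0=(1-\gamma)/2$ and $\pi_1=(1+\gamma)/2$.

Source $i$ has a finite set $Z_i$ of cells. With probability $1-p$ it emits a point $\bot$ on which every member of the class vanishes. Otherwise it picks $z\in Z_i$ uniformly and emits a point in that cell, whose clean label is $1$ with probability $\pi(z)$. Every observed label is flipped with probability exactly $\eta$.

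The sources are divided into groups. Each group has an independent random key $w$, which makes the clean label a function of the point. The class also contains the classifier $f_R=\mathbb I\{z\in R\}$, which needs no key. In a $\gamma$-balanced instance,
$$\mathsf{OPT}\le\mathrm{err}_i(f_R)=\eta+hp\,\frac{1-\gamma}2\qquad\text{for every }i.\tag{1}$$

### 4.1 Masks with Known Marginals

A point in cell $z$ is $(z,u,v)$, with $(u,v)$ uniform on $[0,1)^2$. The key is uniform on $[q]$, where $q=2^D$. The clean label is
$$g_{R,w}(z,u,v)=\mathbb I\{(wu+v\bmod 1)<\pi(z)\}.$$
The class consists of all $f_R$ and $g_{R,w}$. On $d+1$ points, the number of labelings it induces is at most
$$(q+1)\sum_{j\le D}\binom{d+1}j\le2^{D+1+0.47(d+1)}<2^{d+1}.$$
Its VC dimension is therefore at most $d$.

The *blurred* source replaces the clean label by a fresh $\mathrm{Ber}(\pi(z))$ bit. A *probe* $X^\circ$ of source $i$ is a fresh unlabeled point, conditioned to differ from $\bot$.

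Let $I$ be an upper bound on the KL divergence of a source from its blurred version. In a balanced instance we take $I=ph^2$. This is valid because, within a cell, the $\chi^2$ divergence is $h^2(1-\gamma^2)/(1-h^2\gamma^2)\le h^2$, or zero if $\gamma=1$.

### 4.2 Masks for Halfspaces

Here $\eta=0$, the instance is balanced, and the class consists of the halfspaces $\mathbb I\{\langle a,x\rangle>0\}$ in $\mathbb R^d$. Let $\bot=0$ and $\tau=d^{-2}$. The key $w$ is a standard Gaussian vector in $\mathbb R^{2D+1}$. In cell $z$, draw $Y\sim\mathrm{Ber}(\pi(z))$ and a standard Gaussian $u\in\mathbb R^{2D+1}$, and set
$$X=\big(1,z,\dots,z^{2D},\ u,\ v\big),\qquad v=\langle w,u\rangle+\tau s,\qquad s=2Y-1,$$
padded with zeros. The halfspace $v-\langle w,u\rangle>0$ labels the whole group correctly. The classifier $f_R$ is the halfspace $\frac12-\prod_{j\in R}(z-j)^2>0$.

A probe is drawn in the same way from a uniform cell of $Z_i$, but with a fair sign $s$ that is not revealed. Blurring sets $\tau=0$ in both examples and probes. For this construction, we define $I=p$.

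### 4.3 The Masking Lemma

Fix $R$, one group, a source $i$ in that group, and the keys of all other groups. In the *real experiment*, the group's key is drawn at random and the learner samples from the sources above. In the *blurred experiment*, this group alone is blurred. Define
$$M_i(f)=\Pr_{X^\circ}\big(f(X^\circ)\ne f_R(X^\circ)\big).$$

**Lemma 4.1 (masking).** *There is a universal $c_0>0$ for which the following holds in both constructions. Suppose that a learner draws at most $t$ examples from the group, where $tI\le c_0d$, and outputs $f$.*

*(a) The joint laws of its transcript and a probe in the two experiments are within $0.01$ in total variation.*

*(b) If the instance is $\gamma$-balanced, then with probability at least $0.99$ in the real experiment,*
$$\mathrm{err}_i(f)\ge\mathrm{err}_i(f_R)+hp\Big(\gamma M_i(f)-\frac1{10\sqrt d}\Big).$$

By (b), a learner that has not broken the key can match $f_R$ only by recovering most of $R$. By (a), it must do so from what are effectively very noisy labels.

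## 5 MDL Lower Bounds

In this section, $T$ is the sample complexity of an algorithm for (MDL-MM) on the relevant class. The first two lemmas hold for both constructions. They use $\gamma$-balanced instances with $hp\gamma=10\epsilon$.

**Lemma 5.1 (learning).** *If $\max\{\min\{m,D\}^{-1/2},\,10\epsilon/h\}\le\gamma\le1$, then $T\gtrsim d/(\epsilon h\gamma)$.*

*Proof sketch.* Give each group about $d/m$ cells. Learning its part of $R$ takes $d/(mh^2\gamma^2)$ informative examples, and breaking its key takes $d/h^2$. When $\gamma\ge1/\sqrt m$, breaking the key is no shortcut.

**Lemma 5.2 (testing without noise).** *Let $\eta=0$. If $\max\{\sqrt{k/(md)},\,10\epsilon\}\le\gamma\le1$, or if $\gamma=1$, then $T\gtrsim k/(\epsilon\gamma)$.*

The third lemma extends the testing bound of [HSJ26] beyond $\eta=1/4$. It uses the first construction.

**Lemma 5.3 (testing with noise).** *If $\eta\ge\epsilon$, then even for $m=1$,*
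$$T\gtrsim k\min\Big\{\frac\eta{\epsilon^2},\ \frac d{\epsilon h\log(1/\eta)}\Big\}.$$

**Theorem 5.4 (lower bound).** *For every choice of the parameters, some class of VC dimension at most $d$ requires $T\gtrsim\Psi/\log(1/\epsilon)$, even if the learner knows all the marginals. For $\eta=0$, halfspaces in $\mathbb R^d$ require $T\gtrsim\Psi$.*

**Corollary 5.5 (approximate sharing).** *Let $\eta=0$ and $m=k$, and suppose the learner is told that $\mathsf{OPT}\le\Delta$, where $\Delta\in[0,1]$. The worst-case sample complexity is*
$$\tilde\Theta\Big(\frac{d+k}{\epsilon}\min\Big\{1+\frac\Delta\epsilon,\ \sqrt{\min\{d,k\}}\Big\}\Big),$$
*and the lower bound holds for halfspaces.*

## 6 (MDL-Avg) Upper and Lower Bounds

For the minimax objective, nothing beats the better of the two strategies in Section 1.2 in the worst case. For the average objective, a combination does.

**Theorem 6.1.** *Let $\eta=0$ and $m=k$. For every class of VC dimension $d$, the sample complexity of (MDL-Avg) is*
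$$\tilde\Theta\Big(\frac d\epsilon\min\Big\{k^{1/3},\frac1\epsilon\Big\}\Big).$$

*Proof sketch.* Fit one classifier to the pooled data, up to a factor $1+\lambda$ in error. Recover the loss by relearning about $\lambda k$ sources, each to error about $\epsilon/\lambda$. These steps cost $d/(\lambda\epsilon)$ and $\lambda^2kd/\epsilon$, which balance at $\lambda=k^{-1/3}$. The lower bound uses independent biased labelings of a shattered set.

## 7 Discussion

The learning term $d/\epsilon$ of [HSJ26] depends on the sources sharing their Bayes classifier, at least up to error $\epsilon$. Without sharing, it grows by the square root of the number of classifiers, even for noiseless halfspaces. Collaboration still saves a polynomial factor over separate learning, although the labeling functions may be unrelated.

**Future Directions.**

1. **A common marginal.** In Lemmas 5.1 and 5.2, different groups use disjoint cells. We do not know whether the overhead $\sqrt k$ persists when all sources have the same marginal.
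2. **Halfspaces at high noise.** Our halfspace mask does not yield the factor $1/h$, because unlabeled points reveal its key.
3. **Logarithmic factors.** We have not determined these.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

For an example $(x,y)$ from a source $i\in B$, let
$$\xi=\mathbb I\{g_i(x)\ne y\}-\mathbb I\{f_i^*(x)\ne y\}.$$
Then $\mathbb E\xi=e_i(g_i)$ and $\mathbb E\xi^2=P_i(g_i\ne f_i^*)$. For sources outside $B$, let $\xi=0$. Give each example an independent copy, with value $\xi'$.

Let $V$ be $r$ times the supremum of the left side of the lemma, and let $\theta=\kappa/3$. By Jensen's inequality,
$$\mathbb Ee^{\theta V}\le\mathbb E\sup_{B,(g_i)}\ \prod_{\text{examples}}e^{\theta(\xi'-\kappa\xi'^2-\xi)}.$$
Swap each example with its copy independently with probability $1/2$. This preserves the joint law. Given the pairs, Sauer's lemma leaves at most $N=(\ell+1)^k(2r|U|+1)^{\ell d}$ distinct vectors of values. For each vector, the average of one factor over its swap is
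$$e^{-\theta\kappa(\xi^2+\xi'^2)/2}\cosh(\theta a),\qquad a=\xi'-\xi-\tfrac\kappa2(\xi'^2-\xi^2).$$
Since $\xi,\xi'\in\{-1,0,1\}$, we have $a^2\le3(\xi^2+\xi'^2)$. As $\cosh x\le e^{x^2/2}$, this average is at most $1$. Bounding the supremum by a sum gives $\mathbb Ee^{\theta V}\le N$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $C$ be a large constant, and set
$$\rho=10\Big(\Delta+\epsilon\sqrt{\frac{md+k}{d+k}}\Big),\qquad n=C\log\frac{dk}{\epsilon\delta}\cdot\Big(\frac{(d+k)\rho}{h\epsilon^2}+\frac{k\eta}{\epsilon^2}\Big),\qquad\delta'=\frac\delta{7k^2}.$$
There are $O(\log(2k))$ rounds, and never more than $k$. Each draws at most $4n$ examples, which gives the stated cost.

**Concentration.** Fix a round. Since $r\ge n/k$, any fixed $f$ satisfies, with probability $1-\delta'$,
$$\big|\min\{\widehat{\mathrm{err}}_i(f),\eta+2\rho\}-\min\{\mathrm{err}_i(f),\eta+2\rho\}\big|\le\epsilon/10.\tag{2}$$
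This follows from Bernstein's inequality if $\mathrm{err}_i(f)\le\eta+2\rho$, and then from monotonicity of the binomial law otherwise.

Fix $f^\circ\in\mathcal F$ with $\max_i\mathrm{err}_i(f^\circ)\le\mathsf{OPT}+\epsilon/10$. We use (2) for $f_i^*,g_i^\circ,f^\circ$ on $S_i$, and for $\tilde f,g_i$ on $S_i'$. We also use Lemma 3.1 twice. All these events hold in all rounds with probability $1-\delta$.

Bounded noise gives $hP_i(f\ne f_i^*)\le e_i(f)$. With $\kappa=\lambda h$, Lemma 3.1 therefore implies
$$\sum_{i\in B}\big[(1-\lambda)e_i(g_i)-\hat e_i(g_i)\big]\le\frac{3\Lambda_\ell|U|}{\lambda hn}.\tag{3}$$

Let $\nu=\min\{\mathsf{OPT},\eta+\rho\}$. We claim that at least $|U|/4$ sources have a candidate with error at most $\nu+\epsilon/2$. Given the claim, (2) shows that every retired classifier has validation error at most $\nu+0.6\epsilon$. Its true error is then at most $\nu+0.7\epsilon\le\mathsf{OPT}+\epsilon$, as required.

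To prove the claim, let $a_i=\mathsf{OPT}-\eta_i^*\ge0$. Call source $i$ *loose* if $a_i\ge\rho$, and *tight* otherwise.

**Case 1: at least half of $U$ is loose.** By Step 3 and (2),
$$\sum_i\hat e_i(g_i)\le\sum_i\hat e_i(g_i^\circ)\le|U|(\Delta+\epsilon/5)\le|U|\rho/10.$$
Apply (3) with $\ell=m$, $\lambda=1/2$ and $B=U$. Since $(d+k)\rho^2\ge(md+k)\epsilon^2$ and $C$ is large,
$$\frac1{|U|}\sum_ie_i(g_i)\le\frac\rho5+\frac{12\Lambda_m}{hn}\le\frac\rho4.$$
So at most $|U|/4$ sources have $e_i(g_i)>\rho$. At least $|U|/4$ loose sources therefore satisfy $\mathrm{err}_i(g_i)\le\eta_i^*+\rho\le\nu$.

**Case 2: more than half of $U$ is tight.** Then $\mathsf{OPT}<\eta+\rho$, so $\nu=\mathsf{OPT}$. Comparing $\tilde f$ with $f^\circ$ gives $\widehat{\mathrm{err}}_i(\tilde f)\le\mathsf{OPT}+0.2\epsilon$, and hence $\hat e_i(\tilde f)\le a_i+0.3\epsilon$, for all $i\in U$.

Let $B$ be the set of tight sources with $e_i(\tilde f)>a_i+\epsilon/2$. Take $\ell=1$ and $\lambda=\epsilon/(20\rho)$. For the classifier $\tilde f$, each summand in (3) is at least $0.2\epsilon-2\lambda\rho=0.1\epsilon$. Thus
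$$|B|\le\frac{600\rho\Lambda_1}{h\epsilon^2n}|U|\le\frac{|U|}4.$$
The remaining tight sources prove the claim.

**The other two terms of $\Psi$.** Lemma 3.1 with one source and $\kappa=h/2$ shows that separate empirical risk minimization (ERM) costs $\tilde O(kd/(\epsilon h))$.

For the last term, known from [AHZ23], take $\rho=2$ and $n=C\log\frac{dk}{\epsilon\delta}\cdot(d+k)/\epsilon^2$. All sources are then tight. Case 2 goes through using Lemma 3.1 directly, with $\kappa=\epsilon/10$ and $P_i(\tilde f\ne f_i^*)\le1$. ∎

## B Proofs of Section 4

The transcript always includes the learner's random coins.

### B.1 Proof of Lemma 4.1 with Known Marginals

Let $\mathbb P$ and $\bar{\mathbb P}$ be the real and blurred laws of the key and the transcript. Under $\bar{\mathbb P}$, the key is independent of the transcript. Let $L_w$ be the likelihood ratio of the transcript given key $w$.

For $w\ne w'$, the pair $(wu+v,\,w'u+v)\bmod1$ is uniform on $[0,1)^2$. Hence, given $z$, the labels $g_{R,w}$ and $g_{R,w'}$ are independent $\mathrm{Ber}(\pi(z))$ bits. In a blurred example, $Y$ is independent of both given $z$. The product of the two one-step likelihood ratios thus has conditional mean $1$, whichever source is sampled. It follows that
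$$\bar{\mathbb E}[L_wL_{w'}]=1\qquad(w\ne w').$$

By the chain rule, $\mathbb E\log L_w\le tI$. The negative part of $\log L_w$ has mean at most $1$, because $x\log(1/x)\le1$. Markov's inequality gives
$$\beta:=\mathbb P(L_w>\sqrt q)\le\frac{2(tI+1)}{D\log2}.$$
This is smaller than any prescribed constant when $c_0$ is small and $d$ is large.

**Part (a).** Let $\tilde L=q^{-1}\sum_wL_w\mathbb I\{L_w\le\sqrt q\}$. Then $\bar{\mathbb E}\tilde L=1-\beta$ and $\bar{\mathbb E}\tilde L^2\le1+q^{-1/2}$. The total variation distance between the transcripts is
$$\bar{\mathbb E}\Big(1-\frac1q\sum_wL_w\Big)_+\le\bar{\mathbb E}|1-\tilde L|\le\sqrt{2\beta+q^{-1/2}}\le0.01.$$
The probe is independent of the transcript and has the same law in both experiments.

**Part (b).** Take inner products under the law of the probe. Since $\mathbb I\{f\ne g\}=f+(1-2f)g$,
$$\mathrm{err}_i(f)\ge\eta+hp\Big(\frac{1-\gamma}2+\gamma M_i(f)+\langle1-2f,\ g_{R,w}-\pi\rangle\Big).$$
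The functions $g_{R,w}-\pi$ are orthogonal and have norm at most $1/2$. By Bessel's inequality, for any $f$, at most $25d$ keys make the inner product exceed $1/(10\sqrt d)$ in absolute value. This event has $\bar{\mathbb P}$-probability at most $25d/q$. Its $\mathbb P$-probability is therefore at most $\beta+25d/\sqrt q\le0.01$. ∎

### B.2 Proof of Lemma 4.1 for Halfspaces

Halt the learner, with output $0$, once it has received $D-2$ examples other than $\bot$ from the group. In either experiment this has probability at most $pt/(D-2)\le20c_0$. It thus suffices to prove both parts for the halted learner, with errors that vanish as $d\to\infty$.

After the learner finishes, draw two probes. Add dummy points with $s=0$ until the key has been used exactly $D$ times. Write
$$v_j=\langle w,u_j\rangle+\tau s_j,\qquad j=1,\dots,D.$$
Condition on all randomness other than $w$. This consists of the vectors $u_j$, each source's stream of cells and labels, the other groups' data, the learner's coins, and the probes' cells and signs. Each $s_j$ is then determined by $v_1,\dots,v_{j-1}$. The entire record is the same function of $v$ in both experiments.

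Let $G$ be the Gram matrix of the $u_j$, and write $G=AA^\top$ with $A$ lower triangular. Then $A^{-1}v$ is a standard Gaussian vector plus the drift $\tau A^{-1}s$. Each coordinate of this drift is determined by the earlier coordinates of $A^{-1}v$. By the chain rule, the conditional KL divergence from the blurred experiment is
$$\frac{\tau^2}2\,\mathbb E\|A^{-1}s\|^2\le\frac{\tau^2D}2\operatorname{tr}G^{-1}.$$
Each diagonal entry of $G^{-1}$ is the reciprocal of a $\chi^2$ variable with $D+2$ degrees of freedom, so $\mathbb E\operatorname{tr}G^{-1}=1$. By Pinsker's inequality, the two records, including the probes' signs, are within $\tau\sqrt D/2$ in total variation. This proves (a).

For (b), let $s^\circ$ be the sign of a probe, and set
$$\alpha=\mathbb E\big[s^\circ(2f(X^\circ)-1)\mid f,w\big].$$
Then $\mathbb E\alpha^2$ is the expected product of $s^\circ(2f(X^\circ)-1)$ over the two probes. That expectation is zero in the blurred experiment, where the signs are independent of everything else. Hence $\mathbb E\alpha^2\le\tau\sqrt D$ in the real experiment.

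In cell $z$, the sign of a real example has density $1+\gamma(2\mathbb I\{z\in R\}-1)s$ with respect to a fair sign. Therefore
$$\mathrm{err}_i(f)\ge p\Big(\frac{1-\gamma}2+\gamma M_i(f)-\frac\alpha2\Big).$$
Finally, $\Pr\big(|\alpha|/2>1/(10\sqrt d)\big)\le25d\tau\sqrt D\le25/\sqrt d$. ∎

## C Proofs of Section 5

We will stop the algorithm when it is about to exceed a specified budget, in which case it outputs $0$. Write $f$ for the stopped algorithm's output on source $i$. Below, $c$ is a sufficiently small constant.

**Lemma C.1.** *Consider $\gamma$-balanced instances with at most $m$ groups, where $hp\gamma=10\epsilon$ and $\gamma\ge1/\sqrt d$. The set $R$ may be random. Suppose that Lemma 4.1 applies to the stopped algorithm, and that the probability of stopping early in the real experiment is at most $0.05$. Then $f(X^\circ)=f_R(X^\circ)$ with probability at least $0.54$ in the blurred experiment.*

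*Proof.* With probability at least $0.75-0.05-0.01=0.69$, the algorithm succeeds, it is not stopped, and Lemma 4.1(b) holds. On this event, (1) gives
$$hp\gamma M_i(f)\le\epsilon+\frac{hp}{10\sqrt d}\le2\epsilon,$$
so $M_i(f)\le1/5$. The probability of agreement is thus at least $0.69\cdot0.8=0.552$ in the real experiment. Now apply Lemma 4.1(a). ∎

We also need a bound for blurred balanced sources. Changing whether one cell of mass $a$ belongs to $R$ gives two one-example laws with Hellinger affinity
$$1-a\big(1-\sqrt{1-h^2\gamma^2}\big)\ge1-ah^2\gamma^2.$$
For halfspaces, this holds conditionally on the key. The laws of $t$ examples therefore satisfy
$$\mathrm{TV}\le\sqrt{2tah^2\gamma^2}.\tag{4}$$

### C.1 Proof of Lemma 5.1

Let $m'=\min\{m,D\}$, $b=\lfloor D/m'\rfloor$ and $p=10\epsilon/(h\gamma)\le1$. Form $m'$ nonempty groups, and give each its own set of $b$ cells. All sources within a group are identical. Let $R$ be a uniformly random subset of these $m'b$ cells, and note that $d/40\le m'b\le D$.

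Suppose that $T\le cd/(ph^2\gamma^2)$. Averaged over $R$ and the keys, some group is sampled at most $T/m'$ times in expectation. Give this group the budget $t=100T/m'$, and let $i$ be one of its sources. The probability of stopping early is at most $0.01$, and
$$tI\le\frac{100cd}{m'\gamma^2}\le c_0d.$$
By Lemma C.1, the blurred probability that $f(X^\circ)=f_R(X^\circ)$ is at least $0.54$.

Now condition on the probe's cell $z$ and on $R\setminus\{z\}$. The bit $\mathbb I\{z\in R\}$ is fair, and the other groups do not depend on it. By (4) with $a=p/b$, the blurred laws for its two values are within $\sqrt{8000c}\le0.01$. The bit can therefore be guessed with probability at most $0.505$, a contradiction. Hence $T>cd/(10\epsilon h\gamma)$. ∎

### C.2 Proof of Lemma 5.2

Let $p=10\epsilon/\gamma$ and $Z_i=\{i\}$. Form $m$ groups of size at most $2k/m$. Suppose first that $\gamma^2\ge k/(md)$, so that $\gamma\ge1/\sqrt d$. Assume that $T\le ck/(p\gamma^2)$.

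Let $T_i$ count the draws from source $i$, and let $T_i'$ count those from its group. Then $\sum_iT_i\le T$ and $\sum_iT_i'\le2kT/m$. So in the real experiment with $R=\emptyset$, some $i$ satisfies both
$$\mathbb ET_i\le3T/k\qquad\text{and}\qquad\mathbb ET_i'\le6T/m.$$
Give this source the budget $300T/k$, and give its group the budget $t=600T/m$. For $R=\emptyset$, the probability of stopping early is at most $0.02$. Also $tI\le600cd\le c_0d$.

By (4), the blurred experiments for $R=\emptyset$ and $R=\{i\}$ are within $\sqrt{600c}\le0.01$. Two applications of Lemma 4.1(a) then bound the real probability of stopping early for $R=\{i\}$ by $0.05$.

Lemma C.1 now applies to both sets. In the blurred experiments, $f(X^\circ)=0$ with probability at least $0.54$ when $R=\emptyset$, and $f(X^\circ)=1$ with probability at least $0.54$ when $R=\{i\}$. This contradicts their distance of at most $0.01$. Hence $T>ck/(10\epsilon\gamma)$.

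If $\gamma=1$, use the blurred sources themselves as the instance. They are all labeled by $f_R$, and both parts of Lemma 4.1 hold trivially for every $t$. The same argument applies, with no condition on $k/(md)$. ∎

### C.3 Proof of Lemma 5.3

Take $p=1$, $Z_i=\{i\}$, $\pi_0=0$ and $\pi_1=4\epsilon/h$. For $R=\emptyset$ or $R=\{i\}$, the single function $g_{R,w}$ is a Bayes classifier for every source, so $\mathsf{OPT}=\eta$. Only source $i$ can depend on the key, and we treat it as its own group.

Choose $i$ with $\mathbb ET_i\le T/k$ under $R=\emptyset$, and give it the budget $t=100T/k$. Let $E$ be the event that the algorithm is not stopped and $P_i(f(X)=1)\le\epsilon/h$. The marginal is fixed, so $E$ depends only on the transcript. Correctness gives $\Pr(E)\ge0.74$ for $R=\emptyset$. For $R=\{i\}$, the event $E$ forces an excess error of at least $3\epsilon$, so $\Pr(E)\le1/4$.

For $R=\{i\}$, the divergence between the source and its blurred version is the mutual information between the clean and observed labels. Comparing both conditional laws with $\mathrm{Ber}(\eta)$, we may take
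$$I=\pi_1\,\mathrm{KL}\big(\mathrm{Ber}(1-\eta)\,\|\,\mathrm{Ber}(\eta)\big)=4\epsilon\log\frac{1-\eta}\eta\lesssim\epsilon h\log\frac1\eta.$$
The blurred source has $\mathrm{Ber}(\eta+4\epsilon)$ labels, independent of $X$. Its divergence from the source with $R=\emptyset$ is at most $32\epsilon^2/\eta$.

If $t\le c\min\{\eta/\epsilon^2,\,d/I\}$, Lemma 4.1(a) and Pinsker's inequality put the two real transcripts within $0.02$. This contradicts the two bounds on $\Pr(E)$. ∎

### C.4 Proofs of Theorem 5.4 and Corollary 5.5

We have $\Psi\le\Psi_1+\Psi_2$, where
$$\Psi_1=\min\Big\{\frac{\sqrt{(md+k)(d+k)}}{\epsilon h},\frac{d+k}{\epsilon^2}\Big\},\qquad\Psi_2=k\min\Big\{\frac\eta{\epsilon^2},\frac d{\epsilon h}\Big\}.$$
Noiseless instances are allowed for every $\eta$. If $\eta<\epsilon$, Lemma 5.2 with $\gamma=1$ gives the lower bound $\Omega(\Psi_2)$. Otherwise Lemma 5.3 gives $\Omega(\Psi_2/\log(1/\epsilon))$. For the rest, take the smallest permitted $\gamma$ in each lemma.

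- If $k\le d$, then $\min\{m,D\}\gtrsim m$. Lemma 5.1 gives $T\gtrsim\min\{d\sqrt m/(\epsilon h),\,d/\epsilon^2\}\gtrsim\Psi_1$.
- If $k>d$ and $\eta\le1/4$, Lemma 5.2 gives $T\gtrsim(k/\epsilon)\min\{\sqrt{1+md/k},\,1/\epsilon\}\gtrsim\Psi_1$.
- If $k>d$ and $\eta>1/4$, then $\Psi\le\min\{kd/(\epsilon h),\,2k/\epsilon^2\}\le8\Psi_2$.

Choose the class that gives the largest of these bounds. In Section 4.1, the marginals depend on neither $R$ nor the keys, so they may be revealed to the learner. When $\eta=0$, only Lemmas 5.1 and 5.2 are needed, and both hold for halfspaces. This proves the theorem.

For the upper bound in the corollary, use the better of the choices $(1,\Delta)$ and $(k,0)$ for the pair $(m,\Delta)$ in Theorem 3.2. For the lower bound, apply Lemmas 5.1 and 5.2 with
$$1/\gamma=\max\Big\{1,\ \min\Big\{\frac\Delta{10\epsilon},\sqrt{\min\{k,D\}}\Big\}\Big\}.$$
By (1), these instances have $\mathsf{OPT}\le5\epsilon(1-\gamma)/\gamma\le\Delta$. ∎

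## D Proofs of Section 6

### D.1 Upper Bound in Theorem 6.1

We use the relative VC bound [BBL05, Section 5]. It implies that, for $\lambda\in(0,1]$, ERM on $\tilde O(d/(\lambda\epsilon))$ examples has error at most $(1+\lambda)\nu+\epsilon/4$ with high probability, where $\nu$ is the best error in the class.

If $k>\epsilon^{-3}$, ERM on the uniform mixture of the sources already gives $\tilde O(d/\epsilon^2)$. Otherwise, let $\lambda=k^{-1/3}/4$ and $s=\lceil C(\lambda k+\log(1/\delta))\rceil$, and proceed as follows.

1. Run ERM on the mixture to get $f$ with average error $\mu\le(1+\lambda)\nu+\epsilon/4$.
2. Draw $\lceil Cs\lambda/\epsilon\rceil$ fresh examples from the mixture. Let $J$ be the set of sources that produced the first $s$ mistakes of $f$, or all its mistakes if there are fewer.
3. Learn each source in $J$ separately to error $\epsilon k/(4s)$. Output $f$ on the other sources.

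The cost is $\tilde O\big(d/(\lambda\epsilon)+s\lambda/\epsilon+s^2d/(\epsilon k)\big)=\tilde O(dk^{1/3}/\epsilon)$. Note that $(1-\lambda)\mu\le\nu+\epsilon/4$, and that the relearned sources contribute at most $\epsilon/4$ to the average error. If $\lambda\mu\le\epsilon/2$, the final error is at most $\mu+\epsilon/4\le\nu+\epsilon$.

Otherwise, Step 2 finds $s$ mistakes with high probability. The sources of successive mistakes are independent with law $\omega_i=\mathrm{err}_i(f)/(k\mu)$. Sources with $\omega_i<1/(2k)$ have total mass at most $1/2$. So while $\omega(J)<\lambda\le1/4$, each mistake increases $\omega(J)$ by at least $1/(2k)$ with probability at least $1/4$. A Chernoff bound gives $\omega(J)\ge\lambda$ with high probability. The final error is then at most $(1-\lambda)\mu+\epsilon/4\le\nu+\epsilon/2$.

The four failure events (in Step 1, in finding $s$ mistakes, in covering mass $\lambda$, and in Step 3) can each be given probability at most $\delta/4$. ∎

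### D.2 Lower Bound in Theorem 6.1

Let $\{0,1,\dots,b\}$ be shattered, where $b=d-1$. Set $\gamma=\max\{k^{-1/3}/2,\,10\epsilon\}\le1/2$ and $p=10\epsilon/\gamma$. Every source puts mass $1-p$ on the point $0$, with label $0$, and mass $p/b$ on each other point.

Draw $\sigma\in\{0,1\}^b$ uniformly. Independently for each pair $(i,z)\in[k]\times[b]$, let $f_i^*(z)=\sigma_z$ with probability $(1+\gamma)/2$. Put $A_{iz}=1$ if they agree, and $A_{iz}=-1$ otherwise. By shattering, $\sigma$ and all the $f_i^*$ extend to members of $\mathcal F$ that vanish at $0$.

Suppose that $T\le cb/(p\gamma^2)$. Let $W$ be the fraction of pairs with $\hat f_i(z)\ne\sigma_z$. When $\sigma_z$ is flipped, only the first observation of each pair $(i,z)$ contributes to the KL divergence between the transcripts, and it contributes at most $3\gamma^2$. The total is at most $3\gamma^2pT/b\le3c$. For small $c$, Pinsker's inequality gives $\mathbb EW\ge0.49$, and hence $\Pr(W>1/5)\ge0.36$.

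Let $N$ be the number of observed pairs. The learner's average error exceeds that of $\sigma$ by at least
$$\frac p{kb}\sum_{(i,z):\,\hat f_i(z)\ne\sigma_z}A_{iz}\ \ge\ p\Big(\gamma W-\frac{2N}{kb}+Q\Big),$$
where $kbQ$ is the sum of $A_{iz}-\gamma$ over the unobserved pairs with $\hat f_i(z)\ne\sigma_z$. Given $\sigma$ and the transcript, these terms are independent and centered. Since $k\gamma^3\ge1/8$,
$$\mathbb EQ^2\le\frac1{kb}\le\frac{4\gamma^2}b,\qquad\frac{\mathbb EN}{kb}\le\frac{pT}{kb}\le8c\gamma.$$
For small $c$ and large $d$, we thus have $2N/(kb)-Q\le\gamma/10$ with probability at least $0.98$. With probability at least $0.34$, the excess error is therefore greater than $p\gamma/10=\epsilon$. This contradicts $\delta\le1/4$, so
$$T\gtrsim\frac d{\epsilon\gamma}\gtrsim\frac d\epsilon\min\Big\{k^{1/3},\frac1\epsilon\Big\}.\qquad∎$$
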